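# A Short Termination Proof for Smallest-Enclosing-Ball Pivoting with Bland's Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Fischer, Gärtner and Kutz that their pivoting algorithm for the smallest enclosing ball, run in exact arithmetic with Bland's rule, terminates on every finite point set. No general position is assumed.

The proof does not analyze cycles, and it treats degenerate and nondegenerate steps alike. One classical identity shows that a dropped point cannot return until a point of higher rank has been dropped. Termination follows by counting, and the same identity shows that the output is optimal.

## 1 Introduction

The smallest enclosing ball (SEB) of a finite set $S\subset\mathbb{R}^d$ can be found by starting from a large ball and shrinking it, while exchanging the points that are held on its boundary. Hopp and Reeve [1] proposed a heuristic of this kind. Fischer, Gärtner and Kutz [2] developed the idea into an exact algorithm that is practical in thousands of dimensions. When many points lie on a common sphere, an iteration may fail to shrink the ball, so finiteness requires an argument. The main theorem of [2] says that an adaptation of Bland's least-index rule [3] makes the algorithm terminate on all inputs.

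Like the textbook proof for the simplex method [4], the proof in [2] has two stages. First, every movement of the center strictly decreases the radius, and there are only finitely many circumcenters. An infinite run must therefore contain a cycle in which the center stands still. Second, the highest-ranked point exchanged in that cycle is reflected in the center. The resulting auxiliary instance contradicts a lemma which bounds the convex coefficients of the center of a sphere by $1/2$.

We know of no simpler published proof. Dearing and Cawood [5] give a primal method for enclosing a set of balls, and they too appeal to Bland's rule for degenerate steps. The dual methods of Dearing and Zeck [6] and of Cavaleiro and Alizadeh [7] are different algorithms, and their finiteness does not imply the theorem.

In this paper, we replace both stages by one statement that holds throughout the run: *a dropped point is not inserted again until a point of higher rank has been dropped.* The idea is to let the ball move slightly past the moment at which a point stops it. That point is then outside the ball, while all points of lower rank are still contained in it. Such a ball can be compared directly with the ball at an earlier drop, whether or not the center has moved in between. We use no result of [2].

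Several ingredients are borrowed. The algorithm and its pivot rule are those of [2]. Splitting a sum into the terms below, at and above a critical rank is Bland's idea [3]. The final count follows the pattern of Rohn's finiteness proof [8] for Murty's principal pivoting method, where a larger index must occur between any two occurrences of an index. Lemma 1 is the classical parallel-axis identity. Our contribution is to join these by means of the prolonged walk (Lemmata 2(ii) and 3).

## 2 Sketch of the Setting

This section fixes the notation, proves the one identity we need, and describes the algorithm of [2].

**Basics.** Let $S\subset\mathbb{R}^d$ consist of $n\ge1$ points. Fix an arbitrary linear order on $S$, and say that $p$ has lower *rank* than $q$ if $p<q$. The closed ball with center $x$ and radius $\rho$ is $B(x,\rho)$, and $B(x,T)$ is the smallest ball with center $x$ that contains the set $T$. The *power* of a point $p$ with respect to $B=B(x,\rho)$ is
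$$\pi_B(p)=\|p-x\|^2-\rho^2 .$$
It is negative in the interior of $B$, zero on the boundary, and positive outside.

**Lemma 1.** *Let all points of a finite set $T$ have distance $r$ from $c$, and suppose that*
$$c=\sum_{p\in T}\lambda_p\,p,\qquad \sum_{p\in T}\lambda_p=1, \tag{1}$$
*with real coefficients of arbitrary sign. Then every ball $B=B(x,\rho)$ satisfies*
$$\sum_{p\in T}\lambda_p\,\pi_B(p)=r^2-\rho^2+\|c-x\|^2. \tag{2}$$

*Proof.* For $p\in T$ we have $\pi_B(p)=r^2+2\langle p-c,\,c-x\rangle+\|c-x\|^2-\rho^2$. Multiply by $\lambda_p$ and sum. The scalar products cancel by (1). $\square$

**The pivot step.** Call a pair $(T,c)$ *valid* if $T$ is a nonempty affinely independent subset of $S$, and the ball $B(c,T)$ contains $S$ and has $T$ on its boundary. The *radius* of the pair is the radius of this ball. The *circumcenter* $\mathrm{cc}(T)$ is the unique point of $\mathrm{aff}(T)$ equidistant from all points of $T$.

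The algorithm starts with any $c\in S$ and with $T=\{p\}$, where $p\in S$ is farthest from $c$. This pair is valid. As long as $c\notin\mathrm{conv}(T)$, the algorithm performs an iteration made up of the two phases below. Once $c\in\mathrm{conv}(T)$, it returns $B(c,T)$.

**Dropping.** This phase takes place only if $c\in\mathrm{aff}(T)$. In that case $c$ has a unique representation (1), and some coefficient is negative because $c\notin\mathrm{conv}(T)$. The point *of lowest rank* with a negative coefficient is removed from $T$. Some other coefficient is positive, so $T$ stays nonempty. The pair thus remains valid, with the same radius.

**Walking.** For the current set $T$, put
$$u=\mathrm{cc}(T),\qquad v=u-c,\qquad B_t=B(c+tv,\,T)\quad(t\ge0).$$
A point $p\in S$ is *in front* if $\langle u-p,v\rangle>0$. (These are the points that violate inequality (1) of [2].) Let $\tau$ be the largest $t\in[0,1]$ for which $B_t$ contains all points in front. The points in front that lie on $\partial B_\tau$ are the *stoppers*. The center moves to $c+\tau v$, and the stopper *of lowest rank*, if there is one, is inserted into $T$.

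The two lowest-rank choices constitute *Bland's rule*. The value $\tau=0$ is allowed. One may also regard a walk with $\tau=1$ as unstopped and insert nothing; the proof below holds under either convention.

## 3 The Proof in Detail

We begin with a single walk. Part (i) of the next lemma shows that all pairs in a run are valid and that the radius never grows. Part (ii) provides the ball obtained by walking a little too far.

**Lemma 2.** *Consider a walk that starts from a valid pair $(T,c)$ of radius $r$.*

(i) *The walk ends in a valid pair of radius at most $r$. If it inserts no point, the new center lies in $\mathrm{aff}(T)$.*

(ii) *If the walk inserts the point $m$, then there is a ball $B$ of radius at most $r$ such that $T\subset\partial B$, $m\notin B$, and $p\in B$ for all $p\in S$ with $p<m$.*

*Proof.* By Pythagoras, the orthogonal projection of $c$ onto $\mathrm{aff}(T)$ is equidistant from all points of $T$, so it equals $u$. Hence $v$ is orthogonal to $\mathrm{aff}(T)$, and each $q\in T$ satisfies
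$$\|q-(c+tv)\|^2=\|q-u\|^2+(1-t)^2\|v\|^2=r^2-t(2-t)\|v\|^2 .$$
For $0\le t\le2$, the ball $B_t$ therefore has $T$ on its boundary and radius at most $r$. Subtracting its squared radius from $\|p-(c+tv)\|^2$ gives
$$\pi_{B_t}(p)=\pi_{B_0}(p)+2t\,\langle u-p,\,v\rangle. \tag{3}$$
So the power of each $p\in S$ is an affine function of $t$. It is nonpositive at $t=0$, and it increases exactly if $p$ is in front.

(i) By (3) and the choice of $\tau$, the ball $B_\tau$ contains $S$. A stopper lies on $\partial B_\tau$, and it is not in $\mathrm{aff}(T)$, where $\langle u-p,v\rangle$ vanishes. The new pair is thus valid. If $\tau<1$, then a stopper exists by the maximality of $\tau$. A walk without insertion therefore ends at $u\in\mathrm{aff}(T)$.

(ii) The power of a stopper is zero at $t=\tau$ and increasing. The power of any other point of $S$ is negative at $t=\tau$ or nonpositive for all $t\ge0$. For small $\epsilon\in(0,1]$, the points of $S$ outside $B=B_{\tau+\epsilon}$ are therefore exactly the stoppers, and $m$ has the lowest rank among them. $\square$

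**Dropped points stay out.** We now test this ball against the coefficients of an earlier drop.

**Lemma 3.** *Under Bland's rule, a dropped point $m$ is not inserted again until a point of higher rank has been dropped.*

*Proof.* Let $(D,c)$ be the pair just before $m$ is dropped. Let $r$ be its radius, and let $\lambda_p$, $p\in D$, be the coefficients of $c$ in (1). Suppose that a subsequent walk inserts $m$ and that no point of higher rank has been dropped in between. Take the ball $B$ that Lemma 2(ii) provides for this walk. The radius never grows during the run, so $B$ has radius at most $r$, and Lemma 1 yields
$$\sum_{p\in D}\lambda_p\,\pi_B(p)\ge0 .$$
Now consider the terms of this sum.

- If $p<m$, then $\lambda_p\ge0$ by the dropping rule, and $\pi_B(p)\le0$.
- If $p=m$, then $\lambda_p<0$ and $\pi_B(p)>0$.
- If $p>m$, then $p$ has not been dropped in the meantime, so $p\in\partial B$ and $\pi_B(p)=0$.

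The sum is thus negative, a contradiction. $\square$

**Termination.** It remains to count.

**Theorem 1.** *Let $S\subset\mathbb{R}^d$ be any set of $n\ge1$ points, in any order. With Bland's rule and exact arithmetic, the algorithm terminates. It performs fewer than $2^{n+1}+d$ iterations and returns the unique smallest enclosing ball of $S$.*

*Proof.* Let $N_k$ be the number of times the point of $k$-th highest rank is dropped. Between two consecutive drops this point must be inserted, so by Lemma 3 a point of higher rank is dropped between them. Hence
$$N_k\le1+N_1+\dots+N_{k-1},$$
and $N_k\le2^{k-1}$ by induction. The total number $N$ of drops is thus at most $2^n-1$.

Since $|T|$ starts at $1$ and never exceeds $d+1$, at most $N+d$ iterations insert a point. Any other iteration ends with $c\in\mathrm{aff}(T)$ by Lemma 2(i), so it is the last one or the next one begins with a drop. There are at most $N+1$ of these. This makes at most $2N+d+1<2^{n+1}+d$ iterations in all.

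Let $(T,c)$ be the final pair and $r$ its radius. The ball $B(c,r)$ contains $S$, and (1) holds with nonnegative coefficients. For any ball $B(x,\rho)\supseteq S$, the left side of (2) is then nonpositive, so $\rho^2\ge r^2+\|c-x\|^2$. Thus $\rho\ge r$, with equality only if $x=c$. $\square$

**Comparison with the original proof.** The argument never asks whether a step has positive length. It therefore needs neither the strict decrease of the radius nor the finiteness of the set of circumcenters, and there is no reduction to a stationary cycle. The reflected point, the auxiliary instance and the coefficient bound [2, Lemma 2] also disappear. The fact that a dropped point does not stop the very next walk [2, Lemmata 4 and 5] is a special case of Lemma 3.

The third case in the proof of Lemma 3 also settles a detail of [2]. The proof there takes all coefficients other than that of $m$ to be nonnegative. Bland's rule guarantees this only for ranks below $m$, and not for points of higher rank that stay in $T$ throughout the cycle. In our sum such points have power zero, so the signs of their coefficients do not matter.

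The iteration bound in Theorem 1 is only a by-product of the count, and we make no claim that it is tight.

## References

1. Hopp, T.H., Reeve, C.P.: An algorithm for computing the minimum covering sphere in any dimension. Technical Report NISTIR 5831, National Institute of Standards and Technology (1996)
2. Fischer, K., Gärtner, B., Kutz, M.: Fast smallest-enclosing-ball computation in high dimensions. In: Proc. 11th Annual European Symposium on Algorithms (ESA). Volume 2832 of Lecture Notes Comput. Sci., Springer-Verlag (2003) 630–641
3. Bland, R.G.: New finite pivoting rules for the simplex method. Math. Oper. Res. **2** (1977) 103–107
4. Chvátal, V.: Linear Programming. W. H. Freeman, New York, NY (1983)
5. Dearing, P.M., Cawood, M.: Primal and dual algorithms for the minimum covering Euclidean ball of a set of Euclidean balls in $\mathbb{R}^n$. arXiv:2001.05374 (2020)
6. Dearing, P.M., Zeck, C.R.: A dual algorithm for the minimum covering ball problem in $\mathbb{R}^n$. Oper. Res. Lett. **37** (2009) 171–175
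7. Cavaleiro, M., Alizadeh, F.: A dual simplex-type algorithm for the smallest enclosing ball of balls and related problems. arXiv:1812.01236 (2018)
8. Rohn, J.: A short proof of finiteness of Murty's principal pivoting algorithm. Math. Programming **46** (1990) 255–256
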